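# Exact Minimum Dissipation for Feedback Control of Overdamped Systems by a Uniform Force

Claude

*Autonomous unpublished manuscript*

**Abstract.** A feedback loop dissipates energy both when it senses and when it pushes. We determine the least total entropy production with which an autonomous controller, applying a spatially uniform force, can hold an overdamped system arbitrarily close to a prescribed distribution. We assume constant diffusion and a smooth drift with bounded derivatives, and optimize over all bipartite Markov controllers whose states are even under time reversal. The answer is the value of a convex program, approached by fast controllers that store only the current force. It is never below four times the passive entropy rate, and we classify the smooth positive targets on $\mathbb R^d$ for which equality holds. The solution yields a thermodynamic Data Rate Theorem: keeping a linear system with drift matrix $A$ in a steady state has infimal cost $2(\|A\|_*+\operatorname{tr}A)$, where $\|A\|_*$ is the sum of the singular values. For nonlinear drift and sufficiently regular targets, the weak-noise cost is the average of this expression over the local Jacobians. Finally, we express dissipation–performance frontiers through Schrödinger ground states, and prove that on a circle, with a smooth state cost, optimal control uses only finitely many forces.

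---

A feedback trap confines a colloid without any confining potential. It measures the particle and answers with a uniform force [1]. A swimmer holds its course in the same way, with a torque. Such loops consume information and energy, and one would like to know how little of each can suffice.

For information, the Data Rate Theorem gives the threshold for stabilizing a linear system [2]. Leighton *et al.* [3] recently bounded the information rate of any additive controller by the passive entropy rate $\dot S_p$ of its target distribution. They showed that $\dot S_p$ also bounds the heat released by the controller, and singled out the relation between informational and energetic costs as a critical question.

On the energetic side, the bipartite second law bounds a controller's heat by its information flow [4]. Fisher information sharpens such bounds [5]. Closest to the present work, Dechant *et al.* found a trade-off between information flow and force fluctuations in underdamped cooling [6]. Linear loops have been solved [7], and the cost of externally driven controllers has been analyzed [8]. Minimum maintenance costs are known when arbitrary state-dependent transitions may be added, so that nothing needs to be measured [9], and have been studied under locality constraints [10]. To our knowledge, the minimum over all feedback loops, counting both sensing and actuation, has not been determined.

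Here we determine it for overdamped systems under force feedback, with nonlinear drift and an arbitrary target. We construct controllers that approach it, and evaluate it for stabilization, localization, and navigation. The main theorem is proved in End Matter, and the remaining statements in the Supplementary Information (SI).

*Dissipation Limit for Force Feedback.—* Let $X$ be $\mathbb R^d$ or a flat torus. Set $k_BT=1$ and measure forces in velocity units. The state obeys

$$dx_t=f_t\,dt+\sqrt{2D}\,dW_t,\qquad f_t=F(x_t)+v_t. \tag{1}$$

Throughout, $D>0$ is constant and $F$ is smooth, with bounded derivatives of every positive order. The control update of Ref. [3] is $dx^c_t=v_t\,dt$.

A *controller* is a process $u_t$, with càdlàg paths in any Polish space, such that $v_t$ is a continuous function of $u_t$ and $(x_t,u_t)$ is a stationary Markov process. The noise $W$ is a Brownian motion in the filtration of this pair. We require $\langle|f|^2\rangle<\infty$, and that the force have no instantaneous covariation with the thermal noise:

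$$\langle\psi(x_0,v_h)(W_h-W_0)\rangle=o(h)\quad\text{for every test function }\psi. \tag{2}$$

Test functions are smooth and compactly supported. Equation (2) is the bipartite assumption. The controller's memory and complexity are unrestricted.

Let $P_h$ be the law of the joint path on $[0,h]$, and $P_h^R$ the law of that path read backward. The total entropy production rate is

$$\Sigma=h^{-1}D_{\rm KL}(P_h\Vert P_h^R), \tag{3}$$

which is independent of $h$ by the Markov property. This definition treats $u$ as even under time reversal. The heat delivered to the system's bath is given by Sekimoto's expression [11],

$$\dot Q_x=\langle|f|^2\rangle/D+\langle\nabla\cdot F\rangle, \tag{4}$$

and the controller's share is $\dot Q_u=\Sigma-\dot Q_x$. The information rate and passive entropy rate of Ref. [3] take the form

$$\dot I=\liminf_{h\downarrow0}\frac{I[v_{(0,h]};x_{\le h}\mid v_{\le0}]}{h},\qquad \dot S_p=DJ(\rho)+\langle\nabla\cdot F\rangle_\rho. \tag{5}$$

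Here $\rho$ is the law of $x$, and $J(\rho)=\langle|\nabla\ln\rho|^2\rangle_\rho\in[0,\infty]$ is its Fisher information.

We define the cost $\Sigma^*(\rho)$ of a target as the infimum of $\liminf_n\Sigma_n$ over sequences of controllers whose state distributions converge weakly to $\rho$.

The answer involves only the equal-time law $p$ of $(x,v)$ and its score $s=\nabla_x\ln p(x|v)$. Call $p$ *admissible* if $f,s\in L^2(p)$ and

$$\langle L_v\varphi\rangle_p=0\ \text{ for all test functions }\varphi(x),\qquad L_v=(F+v)\cdot\nabla+D\Delta. \tag{6}$$

This asks only that the marginal of $x$ be stationary. Define

$$\begin{aligned}Q[p]&=\langle|f|^2\rangle/D+\langle\nabla\cdot F\rangle,\qquad \ell[p]=D\langle|s|^2\rangle+\langle\nabla\cdot F\rangle,\\ \sigma[p]&=Q[p]+\ell[p]=\langle|f-Ds|^2\rangle/D.\end{aligned} \tag{7}$$

**Theorem 1.**

*(a) A controller with $\Sigma<\infty$ has an admissible law $p$, with $\dot Q_x=Q[p]$ and $\dot Q_u\ge\ell[p]$.*

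*(b) Every admissible $p$ is a weak limit of laws of controllers for which $\dot Q_x\to Q[p]$ and $\dot Q_u\to\ell[p]$.*

*(c) For every probability distribution $\rho$ on $X$,*

$$\boxed{\ \Sigma^*(\rho)=\min\{\sigma[p]:\ p\text{ admissible with }x\text{-marginal }\rho\}.\ } \tag{8}$$

*The program is convex. Its minimum is attained unless no such $p$ exists, in which case $\Sigma^*(\rho)=\infty$.*

Part (a) is a form of the bipartite second law [4,6]. Part (b) shows that no further obstruction exists. Together they replace an optimization over machines with arbitrary memory by a static problem.

*Optimal Controllers.—* Suppose an admissible $p$ has a smooth positive density $\rho(x)q(v|x)$, where $v$ ranges over $\mathbb R^d$ or over a finite set. With the force frozen, this density would decay at the local rate

$$r(x,v)=\nabla_x\cdot(fp-D\nabla_xp)/p.$$

Call $p$ *regular* if, in addition, $r\in L^{3/2}(p)$ and $\int|r|p\,dv$ is locally bounded in $x$. Take the controller state to be the force itself, and let it jump from $v$ to $v'$ at rate

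$$\kappa_x(v,v')=q(v'|x)\big[k+\big(r(x,v')-r(x,v)\big)_+\big],\qquad k>0. \tag{9}$$

The first term resamples the force reversibly. The second restores exactly what the motion of $x$ destroys.

**Proposition 1.** *For regular $p$ and every $k>0$, the rates (9) define a controller with stationary law exactly $p$, and*

$$0\le\Sigma-\sigma[p]\le\sqrt{2/k}\,\langle|r|^{3/2}\rangle. \tag{10}$$

Fast subsystems are a familiar device in information thermodynamics [12]. The correction in Eq. (9) makes the stationary law exact at finite speed. Since regular laws approximate all admissible ones, memory beyond the current force never lowers the infimal dissipation.

*Four Times the Passive Entropy Rate.—* Call $Z(x)=\int e^{v\cdot x/D}\nu(dv)$ a *Laplace transform* when $\nu$ is a positive measure.

**Theorem 2.**

*(a) For every target,*

$$\Sigma^*(\rho)\ge4\dot S_p. \tag{11}$$

*(b) Let $\rho$ be smooth and positive on $\mathbb R^d$, with $J(\rho)<\infty$. Then $\Sigma^*(\rho)=0$ if and only if $F=-D\nabla V$ and $\rho=e^{-V}Z$ for some potential $V$ and Laplace transform $Z$. Equality holds in (11) if and only if $F=-D\nabla V$ and $\rho=e^{-V}/Z$ for some such $V$ and $Z$.*

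*(c) Every controller with $\dot I<\infty$ and $\langle|x|^2\rangle<\infty$ satisfies*

$$(\dot I-\dot S_p)(\dot Q_x-\dot S_p)\ge\dot S_p^2, \tag{12}$$

*and both factors are nonnegative.*

The two cases in (b) are mirror images. In equilibrium, a force variable with coupling energy $-v\cdot x/D$ responds to the system with weight $e^{v\cdot x/D}$. This gives positive feedback at no cost. A controller saturating (11) acts through the same coupling but responds with weight $e^{-v\cdot x/D}$. It releases heat at rate $2\dot S_p$ in each of the two baths.

Part (c) is the overdamped, transfer-entropy counterpart of the trade-off in Ref. [6], and uses the same Cauchy–Schwarz step. For $\dot S_p>0$ it reads

$$\frac1{\dot I}+\frac1{\dot Q_x}\le\frac1{\dot S_p}. \tag{13}$$

The bound $\dot I\ge\dot S_p$ of Ref. [3] is therefore an infinite-power limit for force feedback. For scalar linear drift and a Gaussian target, the Kalman controllers of rate-limited linear control [13] attain every point of this hyperbola (SI Sec. II).

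*Stabilizing an Unstable System.—* In $\dot S_p$, contraction in one direction or region can cancel expansion in another. The exact cost does not allow this cancellation. Write $\|A\|_*$ for the sum of the singular values of $A$, and $\nabla F$ for the Jacobian.

**Theorem 3.**

*(a) If $F(x)=Ax$ on $\mathbb R^d$, then for every $D>0$ the infimum over all controllers is*

$$\inf\Sigma=2\big(\|A\|_*+\operatorname{tr}A\big). \tag{14}$$

*(b) For general $F$, fix a smooth positive $\rho$ such that the gradient and Hessian of $\ln\rho$ lie in $L^2(\rho)$. Then*

$$\lim_{D\downarrow0}\Sigma^*(\rho)=2\big\langle\|\nabla F\|_*+\nabla\cdot F\big\rangle_\rho. \tag{15}$$

For symmetric $A$, Eq. (14) is four times the sum of the positive eigenvalues. Each nat demanded by the Data Rate Theorem then costs exactly $4k_BT$. For general $A$ the cost is at least this large, since $\|A\|_*\ge\sum_i|\lambda_i|$. In a potential landscape, Eq. (15) is four times the average Data Rate threshold of the local linearization. In one dimension it is $4\langle(F')_+\rangle_\rho$.

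*Pareto Frontiers and Finite-State Control.—* Suppose performance is measured by a continuous state cost $U(x)$. On $\mathbb R^d$, assume $U\to+\infty$ at infinity with at most polynomial growth. Let $E_0(v,\varphi)$ be the ground-state energy of

$$H_{v,\varphi}=-4D\Delta+\frac{|F+v|^2}{D}+2\nabla\cdot F+U+(L_v\varphi). \tag{16}$$

**Theorem 4.**

*(a) With $\varphi$ ranging over test functions,*

$$\min_\rho\big[\Sigma^*(\rho)+\langle U\rangle_\rho\big]=\sup_\varphi\ \inf_{v\in\mathbb R^d}E_0(v,\varphi). \tag{17}$$

*(b) If $X$ is a circle and $U$ is smooth, every admissible minimizer of $\sigma[p]+\langle U\rangle$ is regular and uses finitely many forces.*

Equation (17) is the energetic analogue of the Schrödinger mapping in Ref. [3], and is exact for state-dependent drift. The term $|F+v|^2$ has the form of a magnetic energy in Landau gauge. From this viewpoint, the lower bound in (14) is the familiar lowest-Landau-level inequality [14].

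By Proposition 1, the optimum in (b) is approached by a machine with a fixed finite set of states, as its switching rate grows. The proof uses analyticity, as in Smith's theorem on discrete channel inputs [15].

*Trapping a Brownian Particle.—* Let $F=-D\nabla V$ on $\mathbb R^d$, and suppose feedback is to add a virtual harmonic trap with relaxation time $\tau$:

$$\rho\propto\exp\!\big[-V-|x-x^*|^2/(2D\tau)\big].$$

Whenever this is normalizable, Theorem 2 applies with Gaussian $\nu$ and gives $\Sigma^*=4d/\tau$. A virtual trap thus costs exactly $4k_BT$ per relaxation time per dimension, independently of the underlying landscape.

For arbitrary $F$ on $\mathbb R^d$, the least cost of achieving $\langle|x-x^*|^2\rangle\le1/\mathcal P$ is (SI Sec. V)

$$4Dd^2\mathcal P+4\nabla\cdot F(x^*)+O(1/\mathcal P),\qquad\mathcal P\to\infty. \tag{18}$$

*Steering up a Gradient.—* In the navigation model of Refs. [3,16], a heading $\theta$ diffuses on the circle, $F=0$, and the relative climbing speed is $\mathcal P=\langle\cos\theta\rangle$. The information bound permits $\mathcal P\sim\sqrt{\dot I/2D}$ at small $\dot I$. For a swimmer that steers by torque, the energetic law is instead linear:

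$$\mathcal P\le\frac{\Sigma}{2\sqrt2\,D}. \tag{19}$$

Two-state left–right controllers attain this slope as $\Sigma\to0$ (SI Sec. V). For every finite weight on speed, Theorem 4 gives an optimum with finitely many torques. The information-optimal protocol of Ref. [3], in contrast, steers continuously.

*Discussion.—* Equation (8) gives the minimum dissipation of force feedback in the overdamped setting (1). The passive entropy rate enters with a sharp coefficient of four, and approaching its information bound requires diverging power whenever $\dot S_p>0$.

The results have limits. Inertia, jumps of the controlled state, and controller variables odd under time reversal are not covered. Our controllers approach the minimum as their switching rate grows, so a speed limit may add to the cost. We also have not determined the exact joint frontier of $\dot I$ and $\Sigma$. Equation (12) constrains it, but the construction (9) makes no attempt to keep $\dot I$ small.

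## End Matter

Here we prove Theorem 1 and Proposition 1.

*The score.—* We say that $p$ has score $s\in L^2(p)$ if

$$\langle\nabla_x\cdot\phi\rangle=-\langle\phi\cdot s\rangle \tag{20}$$

for all test vector fields $\phi(x,v)$. By the Riesz theorem,

$$\langle|s|^2\rangle=\sup_\phi\langle-2\nabla_x\cdot\phi-|\phi|^2\rangle, \tag{21}$$

and the score exists exactly when this supremum is finite. Hence $\langle|s|^2\rangle$ is convex and weakly lower semicontinuous in $p$.

Disintegration gives $p=\mu(dv)\pi_v(x)dx$ with $\nabla\pi_v=s\pi_v$. Setting $\psi_v=\sqrt{\pi_v}\in H^1$, we have $\langle|s|^2\rangle=4\int\|\nabla\psi_v\|_2^2\,\mu(dv)$.

Using cutoffs, Eq. (20) extends to every smooth $\phi\in L^2(p)$ with integrable divergence. The choice $\phi=f$ gives

$$\langle f\cdot s\rangle=-\langle\nabla\cdot F\rangle, \tag{22}$$

which proves the last equality in (7).

*Lower bound.—* Itô's formula and stationarity give (6). Fix a test field $\phi$, set $W_0=0$, and consider the path functional

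$$G=\phi(x_0,v_0)\cdot\Big(x_h-x_0-\int_0^hf_t\,dt\Big)-Dh|\phi(x_0,v_0)|^2.$$

On the torus, displacements are those of the lifted path. The bracket equals $\sqrt{2D}\,W_h$, so $\langle e^G\rangle=1$. Evaluated on the reversed path, $G$ becomes

$$G^R=-\phi(x_h,v_h)\cdot\Big(\sqrt{2D}\,W_h+2\int_0^hf_t\,dt\Big)-Dh|\phi(x_h,v_h)|^2.$$

Reversal is an involution, so the Donsker–Varadhan inequality gives

$$h\Sigma=D_{\rm KL}(P_h^R\Vert P_h)\ge\langle G^R\rangle.$$

We expand $\langle\phi(x_h,v_h)\cdot W_h\rangle$. Replacing $x_h$ by $x_0+\sqrt{2D}\,W_h$ changes it by $O(h^{3/2})$, since $f\in L^2$. Now Taylor expand in the first argument. The zeroth-order term is $o(h)$ by (2), and the remainder is $O(h^{3/2})$. Because $v_h\to v_0$, the first-order term is $\sqrt{2D}\,h\langle\nabla_x\cdot\phi\rangle+o(h)$. Therefore

$$\Sigma\ge\langle-2D\nabla_x\cdot\phi-2\phi\cdot f-D|\phi|^2\rangle.$$

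If $\Sigma<\infty$, this makes $\phi\mapsto\langle\nabla_x\cdot\phi\rangle$ bounded on $L^2(p)$, so the score exists. The supremum over $\phi$ is $\langle|f-Ds|^2\rangle/D=\sigma[p]$. Subtracting $\dot Q_x=Q[p]$ proves Theorem 1(a).

*Proof of Proposition 1.—* Integration by parts turns (6) into $\int q(v|x)r(x,v)\,dv=0$ for almost every $x$. Write $r'=r(x,v')$. Alongside the dynamics (1) and (9), define reversed dynamics by

$$\hat L_v=(2Ds-f)\cdot\nabla+D\Delta,\qquad\hat\kappa_x(v,v')=q(v'|x)\big[k+(r-r')_+\big].$$

The total jump rates $\Lambda=\int\kappa\,dv'$ and $\hat\Lambda=\int\hat\kappa\,dv'$ are locally bounded and $p$-integrable. They satisfy $\hat\Lambda=\Lambda+r$. Direct calculation gives, for smooth $\eta$,

$$(L_v-\Lambda)^*(p\eta)=p(\hat L_v-\hat\Lambda)\eta,\qquad p(x,v)\kappa_x(v,v')=p(x,v')\hat\kappa_x(v',v).$$

The first identity makes the two diffusions, killed at their first jump, adjoint with respect to $p$. On $\mathbb R^d$ this follows on balls with absorbing boundaries, and then by exhaustion. The second identity makes the jump kernels adjoint. Summing over the number of jumps, the semigroups $T_t$ and $\hat T_t$ of the processes killed at explosion are adjoint. Since $\hat T_t1\le1$, we obtain $pT_t\le p$.

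Start the process from $p$. Its expected number of jumps by time $t$ is at most $t\langle\Lambda\rangle<\infty$. Between jumps it cannot explode, because $F$ is Lipschitz. No mass is lost, so $pT_t=p$, and $\hat T_t$ describes the time-reversed process.

The probability of a jump within time $h$ is $O(h)$. Hölder's inequality with exponents $4/3$ and $4$ therefore bounds the left side of (2) by $O(h^{5/4})$. We have constructed a controller.

Finally, Girsanov's formula for the diffusion and the jumps gives

$$\begin{aligned}\Sigma&=\frac{\langle|2f-2Ds|^2\rangle}{4D}+\Big\langle\int\Big(\kappa\ln\frac{\kappa}{\hat\kappa}-\kappa+\hat\kappa\Big)dv'\Big\rangle\\&=\sigma[p]+\frac12\Big\langle|r-r'|\ln\Big(1+\frac{|r-r'|}{k}\Big)\Big\rangle.\end{aligned}$$

In the second line we symmetrized in $v$ and $v'$, which are independent samples of $q(\cdot|x)$. The bounds $\ln(1+y)\le\sqrt y$ and $\|r-r'\|_{3/2}\le2\|r\|_{3/2}$ give (10). ∎

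*Approximation by regular laws.—* Let $(x,v)$ have an admissible law $p$, and let $\xi,\xi'$ be independent standard Gaussian vectors. We smooth the position and the *total* force:

$$z=x+\delta\xi,\qquad f'=f+\sqrt\delta\,\xi',\qquad v'=f'-F(z).$$

The law $p_\delta$ of $(z,v')$ converges weakly to $p$. It satisfies (6), as one sees by applying (6) for $p$ to $\varphi(\cdot+\delta\xi)$. Also $\langle|f'|^2\rangle=\langle|f|^2\rangle+d\delta$, so $Q[p_\delta]\to Q[p]$.

To bound the score, put $M=\nabla F(x)-\nabla F(z)$. Apply (20) to $\phi(z,v')$ as a function of $(x,v)$, then integrate by parts in $\xi'$. This gives

$$\langle(\nabla_z\cdot\phi)(z,v')\rangle=-\big\langle\phi(z,v')\cdot\big(s+M^{\mathsf T}\xi'/\sqrt\delta\big)\big\rangle.$$

The new score $s_\delta$ is thus a conditional expectation of $s+M^{\mathsf T}\xi'/\sqrt\delta$. Since $\|M\|\le C\delta|\xi|$, we have $\langle|s_\delta|^2\rangle\le\langle|s|^2\rangle+O(\delta)$. Together with lower semicontinuity, this gives $\ell[p_\delta]\to\ell[p]$.

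It remains to check regularity. The density $\tilde p$ of $(z,f')$ is a Gaussian convolution, hence smooth and positive. Each ratio $\partial^\alpha\tilde p/\tilde p$ is a conditional expectation of a polynomial in $(\xi,\xi')$, so it has all moments. Because $p_\delta(z,v')=\tilde p(z,v'+F(z))$, the same is true of $s_\delta$ and $\Delta_zp_\delta/p_\delta$. Hölder's inequality then gives

$$r=\nabla\cdot F+f'\cdot s_\delta-D\Delta_zp_\delta/p_\delta\in L^{3/2}(p_\delta).$$

Differentiating the Gaussian kernel also gives $\int|r|p_\delta\,dv'\le C_\delta(1+\langle|f|\rangle)$. So $p_\delta$ is regular. Apply Proposition 1, letting $k\to\infty$ and then $\delta\to0$. This proves Theorem 1(b).

*The minimum.—* Let $p_n$ be admissible, with $\sigma[p_n]$ bounded and $x$-marginals converging to $\rho$. Since $\nabla\cdot F$ is bounded, so are $\langle|f|^2\rangle_{p_n}$ and $\langle|s|^2\rangle_{p_n}$. The sequence is therefore tight, and $f$ is uniformly integrable.

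Any weak limit point $p$ satisfies (6) and has marginal $\rho$. By Fatou's lemma and (21), $\sigma[p]$ is at most the lower limit of $\sigma[p_n]$ along that subsequence. This proves attainment. With (a) it gives "$\ge$" in (8), while (b) gives "$\le$". Convexity follows from (21), since the constraints and all other terms are linear in $p$. ∎

# Supplementary Information

## I. Bounding the Information Rate

**Lemma.** *A controller with $\dot I<\infty$ and $\langle|x|^2\rangle<\infty$ has an admissible law, and $\dot I\ge\ell[p]$.*

This is a version of the ordering between transfer entropy and information flow [4], with conditioning on the force history alone. We use the following entropy balance [17]. Suppose $dz_t=b_t\,dt+\sqrt{2D}\,dW_t$, where $b$ is adapted and square integrable, and $z_0$ has finite entropy and second moment. If $s_t$ is the score of the law of $z_t$, evaluated at $z_t$, then

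$$S[z_h]-S[z_0]=\int_0^h\langle D|s_t|^2-b_t\cdot s_t\rangle\,dt.$$

*Proof.* Let $z_t=x_t+\epsilon\xi$, with $\xi$ an independent standard Gaussian. All entropies below are then finite. Data processing and stationarity give

$$\begin{aligned}I[v_{(0,h]};x_{\le h}|v_{\le0}]&\ge S[z_h|v_{\le0}]-S[z_h|v_{\le h}]\\&=S[z_h|v_{\le0}]-S[z_0|v_{\le0}]\\&=\int_0^h\langle D|s_t|^2-f_t\cdot s_t\rangle\,dt,\end{aligned}$$

where $s_t$ is now the score conditional on $v_{\le0}$.

Write $f_t=F(z_t)+v_0+e_t$. Since $v$ is stationary, right-continuous and square integrable, $\limsup_{t\downarrow0}\langle|e_t|^2\rangle=O(\epsilon^2)$. Integration by parts and Young's inequality bound the integrand below by

$$(1-\eta)D\langle|s_t|^2\rangle+\langle\nabla\cdot F(z_t)\rangle-\frac{\langle|e_t|^2\rangle}{4\eta D},\qquad0<\eta<1.$$

For any test field $\phi$, we have $\langle|s_t|^2\rangle\ge\langle(-2\nabla_x\cdot\phi-|\phi|^2)(z_t,v_0)\rangle$. Send $h$, $\epsilon$ and $\eta$ to zero in that order, and take the supremum over $\phi$ using (21). ∎

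## II. Proof of Theorem 2

### Three identities

Let $p$ be admissible. Equation (20) with $\phi=\phi(x)$ shows that $\nabla\ln\rho=\langle s|x\rangle$, so $J(\rho)<\infty$.

We use a theorem of Bogachev and Röckner [18]: if $b\in L^2(\rho)$ and $\nabla\cdot(b\rho)=D\Delta\rho$, then $D\nabla\ln\rho$ is the orthogonal projection of $b$ onto the $L^2(\rho)$-closure of gradients of test functions. With $b=\langle f|x\rangle$, it gives $\langle f\cdot\nabla\ln\rho\rangle=DJ(\rho)$.

Put $g=f-D\nabla\ln\rho$ and $c=s-\nabla\ln\rho$. Both are orthogonal to $\nabla\ln\rho$. Using (7) and (22),

$$Q[p]=\dot S_p+\frac{\langle|g|^2\rangle}{D},\qquad\ell[p]=\dot S_p+D\langle|c|^2\rangle,\qquad\langle g\cdot c\rangle=-\dot S_p. \tag{S1}$$

Cauchy–Schwarz and the Lemma prove (c). Moreover,

$$\sigma[p]=\frac{\langle|g-Dc|^2\rangle}{D}=4\dot S_p+\frac{\langle|g+Dc|^2\rangle}{D}, \tag{S2}$$

which proves (a).

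### Equality cases

The minimum in (8) is attained, so it suffices to determine when one of the squares in (S2) can vanish. We use the fact that a nonzero weak solution $\pi\ge0$ of $\nabla\pi=b\pi$, with $b$ smooth, is smooth and positive. In particular, $b$ is then a gradient.

Suppose $g=Dc$. Then $D\nabla\pi_v=(F+v)\pi_v$ for almost every $v$. Hence $F=-D\nabla V$ and $\pi_v\propto e^{-V+v\cdot x/D}$. Averaging over $v$ gives $\rho=e^{-V}Z$.

Conversely, if $\rho=e^{-V}Z$, take $p=e^{-V+v\cdot x/D}\,dx\,\nu(dv)$, for which $f=Ds$. For a cutoff $\chi(x)$, integration by parts at fixed $v$ gives

$$\int\chi^2|f|^2\pi_v=-D\int\big(\chi^2\nabla\cdot F+2\chi\nabla\chi\cdot f\big)\pi_v.$$

Young's inequality bounds the left side uniformly in $v$ and in the cutoff radius. Thus $p$ is admissible and $\sigma[p]=0$.

Suppose instead $g=-Dc$. Then $D\nabla\pi_v=(2D\nabla\ln\rho-F-v)\pi_v$. Hence $F=-D\nabla V$ and $\pi_v\propto\rho^2e^{V-v\cdot x/D}$. Averaging gives $\rho=\rho^2e^VZ$, where $Z=\int e^{-v\cdot x/D}\nu(dv)$ is a Laplace transform after reflecting $\nu$.

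Conversely, if $\rho=e^{-V}/Z$ with this $Z$, choose $q(dv|x)=e^{-v\cdot x/D}\nu(dv)/Z(x)$. Then $\langle v|x\rangle=-D\nabla\ln Z$, so $\langle f|x\rangle=D\nabla\ln\rho$ and $c=-g/D$. Furthermore,

$$\langle|g|^2\mid x\rangle=D^2\Delta\ln Z=-D^2(\Delta V+\Delta\ln\rho).$$

Integrating against $\rho$ with cutoffs shows that $g\in L^2(p)$, because $\Delta V$ is bounded and $J(\rho)<\infty$. Thus $p$ is admissible and $\sigma[p]=4\dot S_p$. ∎

In this last case (S1) gives $\dot S_p=D\langle\Delta\ln Z\rangle$ and $Q=\ell=2\dot S_p$. For the virtual harmonic trap, $\dot S_p=d/\tau$. Its Fisher information is finite by the first cutoff estimate above, since $\ln\rho$ has bounded Hessian.

### Sharpness of Eq. (13)

Let $F=ax$, and let the target be a centered Gaussian of variance $\varsigma$, with $\dot S_p=a+D/\varsigma>0$. Choose $0<R<\varsigma$ and put $M=\varsigma-R$ and $\gamma=2(aR+D)/R^2$. With $B$ an independent Brownian motion, set

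$$du=(au+v)\,dt+\gamma R(x-u)\,dt+\sqrt\gamma\,R\,dB,\qquad v=-\dot S_p\varsigma u/M.$$

This is a stationary Kalman filter. The estimate $u$ has variance $M$, and the error $x-u$ is independent of the estimate's history and has variance $R$. Equation (S1) gives $\dot Q_x-\dot S_p=\dot S_p^2\varsigma R/(DM)$.

Mutual information is at most the divergence from any product law. Given $v_{\le0}$, compare with the product of the law of $v_{(0,h]}$ and the law of $x$ with the force frozen at $v_0$. Girsanov's formula bounds the numerator in (5) by

$$\frac{\gamma Rh}{2}+\frac1{4D}\int_0^h\langle|v_t-v_0|^2\rangle\,dt.$$

Hence $\dot I-\dot S_p\le DM/(\varsigma R)$, and equality must hold in (12). As $R$ varies, $\dot I$ covers $(\dot S_p,\infty)$. A constant added force handles a nonzero target mean.

## III. Proof of Theorem 3

### Upper bounds

Put $b=D\nabla\ln\rho-F$ and $K=\nabla b$. Let $C(x)$ be a smooth positive definite matrix field, with $C$, $C^{-1}$ and $\nabla C$ bounded. Given $x\sim\rho$, draw $v$ from the Gaussian with mean $b(x)$ and covariance $DC(x)$.

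This law is admissible, and $g=v-b(x)$. The Fisher information of a Gaussian family, inserted in (S1), gives

$$\sigma[p]=2\dot S_p+\Big\langle\operatorname{tr}C+\operatorname{tr}(K^{\mathsf T}C^{-1}K)+\frac D2\sum_j\operatorname{tr}\big[(C^{-1}\partial_jC)^2\big]\Big\rangle. \tag{S3}$$

Write $A=\nabla F$ and choose $C=(AA^{\mathsf T}+\epsilon^2\mathbb 1)^{1/2}$. Then $\operatorname{tr}C\le\|A\|_*+d\epsilon$ and $\operatorname{tr}(A^{\mathsf T}C^{-1}A)\le\|A\|_*$.

As $D\to0$, we have $K\to-A$ in $L^2(\rho)$ and $\dot S_p\to\langle\operatorname{tr}A\rangle$, and the last term of (S3) vanishes. Letting $\epsilon\to0$ proves the upper bound in (15).

For linear drift, keep $D$ fixed and let $\rho$ be Gaussian with covariance $\varsigma\mathbb 1$. The same limits hold as $\varsigma\to\infty$, and $C$ is constant. Theorem 1(b) gives the upper bound in (14).

### Lower bounds

Let $O(x)$ be a smooth matrix field with bounded derivatives and operator norm at most one. Write $(\operatorname{div}O)_i=\sum_j\partial_jO_{ij}$. For admissible $p$, Young's inequality and Eq. (20) with $\phi=O^{\mathsf T}f$ give

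$$\begin{aligned}\sigma[p]-2\langle\operatorname{tr}A\rangle&=\langle|f|^2\rangle/D+D\langle|s|^2\rangle\\&\ge-2\langle O^{\mathsf T}f\cdot s\rangle\\&=2\langle\operatorname{tr}(O^{\mathsf T}A)\rangle+2\langle f\cdot\operatorname{div}O\rangle.\end{aligned} \tag{S4}$$

If $A$ is constant, take $O$ to be an orthogonal polar factor of $A$. Then $\operatorname{tr}(O^{\mathsf T}A)=\|A\|_*$ and the last term vanishes. This proves (14).

For (15), take minimizers $p$ of (8) as $D\to0$. The upper bound keeps $\sigma[p]$ bounded, so the first line of (S4) gives $\langle|f|^2\rangle=O(D)$. For fixed $O$, the last term therefore tends to zero. Finally, mollifying a measurable polar factor of $A(x)$ shows that $\sup_O\langle\operatorname{tr}(O^{\mathsf T}A)\rangle_\rho=\langle\|A\|_*\rangle_\rho$. ∎

## IV. Proof of Theorem 4

### Duality

Consider the convex set of laws with $f,s\in L^2(p)$ and $\langle U\rangle<\infty$, without imposing (6). On it, define

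$$\mathcal L(p,\varphi)=\sigma[p]+\langle U+L_v\varphi\rangle_p.$$

We use the lopsided minimax theorem [19]. It permits exchanging $\min_p$ and $\sup_\varphi$ for a convex–concave function that is lower semicontinuous in $p$ for every $\varphi$ and has compact sublevel sets in $p$ for one $\varphi$.

Lower semicontinuity follows from (21), because the remaining integrand is continuous and bounded below. At $\varphi=0$, a sublevel set bounds $\langle U\rangle$, $\langle|f|^2\rangle$ and $\langle|s|^2\rangle$, so it is tight and closed.

The supremum over $\varphi$ enforces (6), and Theorem 1 then gives the left side of (17). On the other hand,

$$\mathcal L(p,\varphi)=\int(\psi_v,H_{v,\varphi}\psi_v)\,\mu(dv),\qquad\|\psi_v\|_2=1,$$

in the sense of quadratic forms. Its infimum over $p$ is $\inf_vE_0(v,\varphi)$. This proves (a).

### A dual optimizer on the circle

Let $m$ be the value of (17), and put $B_v=(F+v)^2/D+2F'+U$. Take a maximizing sequence $\varphi_n$ with zero mean.

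Let $w_n$ be the logarithmic derivative of the positive ground state of $H_{0,\varphi_n}$. Its energy $E_n$ is bounded below, since $E_n\ge m-o(1)$. The eigenvalue equation reads

$$4D(w_n'+w_n^2)=L_0\varphi_n+B_0-E_n. \tag{S5}$$

Integrate against the smooth positive stationary density $\rho_0$ of $L_0$:

$$4D\int(w_n^2\rho_0-w_n\rho_0')+E_n=\int B_0\rho_0.$$

This bounds $\|w_n\|_2$ and $|E_n|$. On the circle $L^1$ embeds in $H^{-1}$, so (S5) bounds $L_0\varphi_n$ in $H^{-1}$. The operator $L_0:H^1\to H^{-1}$ is Fredholm, and its kernel consists of the constants. Thus $\varphi_n$ is bounded in $H^1$ and has a weak limit point $\varphi$.

For $\psi\in H^1$, define

$$h_v(\psi)=\int\Big[4D\psi'^2+B_v\psi^2+\varphi'\big((F+v)\psi^2-2D\psi\psi'\big)\Big].$$

For fixed $v$ and $\psi$, this is weakly continuous in $\varphi'\in L^2$. Consequently $h_v(\psi)\ge m\|\psi\|_2^2$ for all $v$ and $\psi$.

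### Finitely many forces

Let $p=\mu(dv)\psi_v^2\,dx$ be any admissible minimizer. By (6), its total current is a constant $j$:

$$\int\big[(F+v)\psi_v^2-2D\psi_v\psi_v'\big]\,\mu(dv)=j. \tag{S6}$$

The integral converges in $L^2$, because $\|\psi_v\|_\infty\le C\|\psi_v\|_{H^1}$ and $f,s\in L^2(p)$. Since $\int j\varphi'=0$, we get $\int h_v(\psi_v)\,\mu(dv)=m$. Hence, for $\mu$-almost every $v$, the function $\psi_v$ lies in the kernel of the operator $T(v):H^1\to H^{-1}$ associated with $h_v-m$.

For $\|\psi\|_2=1$ and $N=\|\psi\|_{H^1}$, we have $\|\psi\|_\infty\le CN^{1/2}$. The terms containing $\varphi'$ are thus bounded by $C(N^{3/2}+|v|N^{1/2})$. Young's inequality gives

$$h_v(\psi)\ge DN^2+v^2/(4D)-C'.$$

So $T(v)$ is invertible for all sufficiently large real $|v|$.

The embedding $H^1\subset L^\infty$ is compact. Therefore $T(v)$ differs from the invertible operator $1-4D\partial_x^2$ by a polynomial in $v$ with compact coefficients. The analytic Fredholm theorem [20] states that such a family, if invertible somewhere, is invertible outside a set without accumulation points. Only finitely many real $v$ can have a nontrivial kernel, so $\mu$ has finite support $\{v_i\}$.

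### Regularity

Substitute $\psi_{v_i}=e^{\varphi/4}\chi_i$ in the weak equation $T(v_i)\psi_{v_i}=0$. It becomes

$$4D\chi_i''=-2D\varphi'\chi_i'+\Big[B_{v_i}-m+(F+v_i)\varphi'-\frac D4\varphi'^2\Big]\chi_i. \tag{S7}$$

The coefficients are integrable, so $\chi_i\in C^1$. A zero of the nonnegative function $\chi_i$ would also be a zero of $\chi_i'$, forcing $\chi_i\equiv0$. Hence $\chi_i>0$. With $\mu_i=\mu(\{v_i\})$, Eq. (S6) now reads

$$\frac D2\varphi'\sum_i\mu_i\chi_i^2=\sum_i\mu_i\big[(F+v_i)\chi_i^2-2D\chi_i\chi_i'\big]-je^{-\varphi/2}.$$

Together with (S7), this is a closed system of ordinary differential equations for $(\varphi,\chi_i,\chi_i')$ with smooth right side. All these functions are therefore smooth. Thus $p$ is smooth and positive on a compact state space, and is regular. ∎

## V. Details for Trapping and Steering

### High-precision trapping

Suppose $\langle|x-x^*|^2\rangle\le1/\mathcal P$, and let $y=\langle x\rangle-x^*$. The Cramér–Rao inequality and Taylor's theorem give

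$$J(\rho)\ge\frac{d^2}{\mathcal P^{-1}-|y|^2}\ge d^2\big(\mathcal P+\mathcal P^2|y|^2\big),\qquad\langle\nabla\cdot F\rangle\ge\nabla\cdot F(x^*)-C|y|-\frac C{\mathcal P}.$$

Inserting these in (11) and minimizing over $|y|$ proves the lower bound in (18).

For the upper bound, take $\rho$ Gaussian about $x^*$ with covariance $\varsigma\mathbb 1$, where $\varsigma=1/(d\mathcal P)$. Equation (S3) with the constant matrix $C=(D/\varsigma)\mathbb 1$ gives

$$\sigma[p]=4\dot S_p+\frac\varsigma D\big\langle\operatorname{tr}(\nabla F^{\mathsf T}\nabla F)\big\rangle.$$

Since $J(\rho)=d^2\mathcal P$ and $\langle\nabla\cdot F\rangle=\nabla\cdot F(x^*)+O(\varsigma)$, this proves (18).

### Steering

We first show that any density $\pi$ on the circle satisfies $J(\pi)\ge2(\int\pi\sin\theta)^2$. Expand $\sqrt\pi$ in the orthonormal Fourier basis, with coefficients $c_n$, and put $t=\sum_{n\ge1}|c_n|^2$. Then $J(\pi)\ge8t$, while Cauchy–Schwarz gives

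$$\Big|\int\pi\sin\theta\Big|\le2\sum_{n\ge0}|c_nc_{n+1}|\le2\sqrt t.$$

Now take $\varphi=\cos\theta$ in (6) and apply this inequality to each $\pi_v$:

$$D\mathcal P=-\langle v\sin\theta\rangle\le\sqrt{\frac{\langle v^2\rangle\langle s^2\rangle}{2}}=\sqrt{\frac{Q[p]\,\ell[p]}{2}}\le\frac{\Sigma}{2\sqrt2}.$$

This proves (19).

For sharpness, let $v=\pm D\alpha/\sqrt2$ with equal probabilities, and take conditional densities proportional to

$$1+\frac{\alpha^2}{\sqrt2}\cos\theta\mp\alpha\sin\theta.$$

The total current vanishes, so this law is admissible and regular for small $\alpha$. It has $\mathcal P=\alpha^2/(2\sqrt2)$ and $\sigma[p]=D\alpha^2+o(\alpha^2)$. Proposition 1, with $k$ sufficiently large, attains the slope in (19) as $\alpha\to0$. ∎
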